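\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rsw}{R_{\mathrm{sw}}}
\newcommand{\Rent}{\operatorname{Rent}}
\newcommand{\fat}{\operatorname{fat}}
\allowdisplaybreaks

\title{Buying Back the Firm:\\ A Dimension-Free Coase Theorem for Learning Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

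\begin{document}
\maketitle

\begin{abstract}
Platforms and insurers pay learning agents to act in environments that are too large to model or explore. This paper asks when such payments can restore efficiency and still leave the principal her first-best profit. We study a principal--agent Markov decision process in which the agent has external regret $R$ and its minimal transfers belong to a known class $\cF$. A two-phase mechanism attains welfare regret and principal's regret $\widetilde O(\sqrt{T(R+\Rad_T+\sqrt T)})$ over $T$ episodes, where $\Rad_T$ is the sequential Rademacher complexity of $\cF$. It needs no ergodicity, coverage or model of the dynamics, and the numbers of states and actions do not appear. We prove matching lower bounds for kernel and Lipschitz classes at every value of $R$. With bounded horizon and number of actions, sublinear principal's regret is attainable if and only if $\cF$ is statistically learnable.
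\end{abstract}

\section{Introduction}

Decisions with external effects are increasingly made by learning systems. An insurer may cover a fleet whose routing software has been trained on situations that the insurer could never list. She sees a record of each trip and the claims that follow, and she can offer discounts. She does not know the software's objective, which precautions are worth their cost, or how one decision affects the next. Can she still buy efficient behavior at its true cost?

With complete information, this is the conclusion of the Coase theorem \citep{coase}. \citet{scheidcoase} proved an online version for bandits, and \citet{helou} carried the question to Markov decision processes (MDPs). In both works the principal first estimates, for each action, the smallest transfer that makes the agent take it. She then solves the control problem herself. In an MDP, the first phase must reach every state, which is why \citeauthor{helou} assumes uniform ergodicity, and the second is a full reinforcement learning problem. Neither is feasible in the large systems that motivate the model.

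We show that both tasks can be avoided. The principal begins by \emph{selling the firm}: for a short time she passes her entire reward to the agent. The agent then maximizes welfare in its own interest, and in doing so it demonstrates efficient behavior. She next \emph{buys the firm back}, running an online learner that searches for cheap payments under which this behavior continues. All exploration and planning are left to the agent.

Two obstacles stand between this idea and a sharp guarantee. First, many contracts sustain the demonstrated behavior, including the one that gives everything away. We select a cheap one by asking the agent to reproduce only a $1-\eps$ fraction of its past behavior. Second, the demonstration is too short to determine prices accurately, so its data must be replaced by later data. Meanwhile the contracts change, and an agent facing changing contracts can build up negative regret, which later allows it to behave badly. A potential function shows that this reserve at most doubles, up to learning errors, each time the data are replaced. Only $O(\log\log T)$ replacements are needed.

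In summary, we obtain (i) an online Coase theorem for MDPs of arbitrary size under realizability alone (Theorem~\ref{thm:main}), (ii) lower bounds that determine the minimax rate for kernel and Lipschitz classes (Theorem~\ref{thm:lower} and Corollary~\ref{cor:rates}), and (iii) for bounded horizon and number of actions, an exact characterization of the cost classes for which the theorem holds (Theorem~\ref{thm:iff}). The mechanism also retains a guarantee under moral hazard, where realizability can fail (Proposition~\ref{prop:hidden}).

\section{Related Work}

The closest works concern externalities between learners. \citet{scheidcoase} obtain regret $\widetilde O(KT^{(1+\kappa)/2})$ with $K$ arms, assuming that the agent has regret exponent $\kappa$ on every batch of rounds. \citet{helou} states a sublinear welfare bound for finite, uniformly ergodic MDPs and suggests adding features and deep reinforcement learning. We take the model and the minimal transfers from that paper. Related bandit models with specified response rules are studied by \citet{dogan}, \citet{scheidbandit} and \citet{liu}, some with faster rates than are possible against arbitrary no-regret agents. \citet{wu} learn contracts in finite MDPs against a best-responding agent.

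A second strand steers arbitrary no-regret agents. \citet{lin} show that the square root of the agent's average regret is the natural loss for a principal who knows the game. \citet{zhang} learn an unknown normal-form game by running a no-regret algorithm over payments, and they identify negative regret as an obstacle. We use their idea of learning payments in this way. Their average steering loss is $T^{-1/4}$ times a polynomial in the size of the game, and their agents have no regret separately for each signal. \citet{yorulmaz} treat extensive-form games under a similar context-wise assumption. \citet{widmer} allow reward function approximation in finite mean-field games, using adaptive regret, observed reward samples and bounded eluder dimension. To our knowledge, no earlier guarantee for unknown MDPs depends only on the agent's external regret and the supervised learning complexity of its costs. Our contracts may depend on the principal's realized reward, as is usual in contract theory, whereas the bandit papers above pay for actions only.

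Finally, our tools come from several areas. Prices serve as dual variables for inducing a target in \citet{roth}, and rewards play the same role in adversarial imitation learning \citep{syed,ho}. Our epoch schedule is a variant of the one in \citet{cds}. We use the sequential complexities of \citet{rstonline,rstlln}, and Theorem~\ref{thm:iff} adapts arguments from smoothed online learning \citep{hrs,block,blanchard}. The new ingredient in the upper bound is the discounted imitation of the agent's own past, together with the potential that controls its rent.

\section{Incentive Design in Large Principal--Agent MDPs}

\subsection{Setting}

The players interact for $T$ episodes of a fixed MDP with horizon $H$. Its state and action spaces are finite but arbitrarily large. At step $h$ the agent takes action $a_h$ in state $s_h$ and receives a private reward with mean $r_h(s_h,a_h)$. The principal receives $y_h\in[0,1]$, whose law depends on $(h,s_h,a_h)$. She observes only $y_h$ and a \emph{record} $x_h=\phi_h(s_h,a_h)\in\cX$. Full observation is the case $x_h=(h,s_h,a_h)$. She knows neither the dynamics nor either reward function. To avoid measurability questions, we let her know some finite set containing the possible records. Its size plays no role.

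Before episode $t$ she posts a \emph{contract} $\tau_t:\cX\times[0,1]\to\mathbb R_+$, and at each step she pays $\tau_t(x_h,y_h)$. The agent chooses a policy $\pi_t$, possibly randomized and history-dependent. It may look at $\tau_t$ before choosing.

\paragraph{Policies and Social Welfare.}
All payoffs are averaged over the $H$ steps. For a trajectory $z=(s_h,a_h,y_h)_{h\le H}$, write
\[
\tau(z)=\frac1H\sum_h\tau(x_h,y_h),\qquad y(z)=\frac1H\sum_h y_h .
\]
Thus $y$ is itself a contract, the one that sells the firm. Let $q^\pi$ be the law of $z$ under $\pi$, let $q_t=q^{\pi_t}$, and write $q(g)=\int g\,dq$. The agent's value without transfers is $V_a^\pi$, with maximum $V_a^\star$. Welfare is $W^\pi=V_a^\pi+q^\pi(y)$, with maximum $W^\star$.

\paragraph{Minimal Transfers.}
Let $Q_h$ be the agent's optimal action-value function for the summed rewards $r_h$, and let $V_h(s)=\max_aQ_h(s,a)$. Define
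\[
\tau_h^\star(s,a)=V_h(s)-Q_h(s,a),\qquad c(z)=\frac1H\sum_h\tau_h^\star(s_h,a_h).
\]
We choose the unit of money so that $\tau_h^\star\le1$. Under any policy, $\tau^\star_h(s_h,a_h)$ has the same expectation as $V_h(s_h)-r_h(s_h,a_h)-V_{h+1}(s_{h+1})$. Summing over $h$ gives
\begin{equation}\label{eq:cost}
V_a^\pi=V_a^\star-q^\pi(c),\qquad W^\pi=V_a^\star+q^\pi(y-c).
\end{equation}
So $c$ measures the agent's cost of departing from its preferred behavior.

Throughout, $\cF$ is a known convex class of functions $\cX\to[0,1]$ that contains $0$.

\begin{assumption}[Realizability]\label{ass}
Some $f^\star\in\cF$ satisfies $\tau_h^\star(s,a)=f^\star(\phi_h(s,a))$ for all $h,s,a$.
\end{assumption}

The sequential Rademacher complexity of $\cF$ is
\[
\Rad_n(\cF)=\sup_{\mathbf x}\ \E\sup_{f\in\cF}\sum_{t=1}^n\sigma_t\,f\bigl(\mathbf x_t(\sigma_1,\dots,\sigma_{t-1})\bigr),
\]
where the $\sigma_t$ are independent uniform signs and $\mathbf x_t:\{\pm1\}^{t-1}\to\cX$. Taking a convex hull does not change it. For the convex hull of $N$ functions it is at most $\sqrt{2n\log N}$.

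\subsection{Players' Behaviors}

\paragraph{Agent Rationality.}
By \eqref{eq:cost}, the agent's regret against the best fixed policy in hindsight is
\[
R_a(n)=\max_\pi\sum_{t=1}^n\bigl(q^\pi-q_t\bigr)(\tau_t-c).
\]

\begin{definition}\label{def:rational}
The agent is \emph{$R$-rational} against a given principal if $\E[R_a(n)^+]\le R$ for every $n\le T$.
\end{definition}

The comparator accounts for transfers, since otherwise an agent that ignores them would qualify. With this reading, the condition of \citet{helou} is that $R_a(n)\le Cn^\kappa$ with probability $1-n^{-\zeta}$. For contracts bounded by one, it gives $R=\max_{n\le T}(Cn^\kappa+2n^{1-\zeta})=o(T)$. We assume nothing about regret on later intervals, and the principal cannot make the agent restart.

\paragraph{Principal's Objective and Welfare Regret.}
The \emph{first-best profit} is $\Pi^\star=W^\star-V_a^\star=\max_\pi q^\pi(y-c)$. Define
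\begin{gather*}
\Rsw=\sum_{t=1}^T(W^\star-W^{\pi_t}),\qquad \Rent=\sum_{t=1}^Tq_t(\tau_t-c),\\
R_p=T\Pi^\star-\sum_{t=1}^Tq_t(y-\tau_t)=\Rsw+\Rent .
\end{gather*}
Payments are nonnegative and the agent has a policy of cost zero, so $\Rent\ge-R_a(T)$. No principal can therefore expect more than $T\Pi^\star+R$, and $\E\Rsw\le\E R_p+R$.

Welfare alone is easy to obtain: posting $y$ forever gives $\E\Rsw\le R$, but the principal earns nothing. The substance of a Coase theorem is a bound on $R_p$. Such a bound implies near-optimal welfare under every principal who does at least as well for herself.

\subsection{Principal's Two-Phase Algorithm}

The principal uses the contracts
\[
\cG=\{(1-\alpha)f+\alpha y:\ f\in\cF,\ \alpha\in[0,1]\}.
\]
We restrict them to the possible records and take the closure. Then $\cG$ is compact and convex, its members take values in $[0,1]$, and it contains $0$ and $y$. Under Assumption~\ref{ass} it also contains $c$. The parameters are a discount $\eps\in(0,1]$ and an integer $1\le N_0\le T$.

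\paragraph{Phase 1: Selling the Firm.}
For $t\le N_0$, post $\tau_t=y$.

\paragraph{Phase 2: Buying It Back.}
Set
\begin{equation}\label{eq:grid}
N_j=\min\bigl\{T,\ \bigl\lceil2\sqrt{TN_{j-1}}\,\bigr\rceil\bigr\},
\end{equation}
stopping at the first $J$ with $N_J=T$. Epoch $j$ consists of the episodes $N_{j-1}<t\le N_j$. At its start, let $\hat\mu_{j-1}$ be the empirical law of all earlier trajectories. During the epoch, choose $\tau_t\in\cG$ with a fresh online learner (Lemma~\ref{lem:rst}(a) in the Appendix) for the linear losses
\begin{equation}\label{eq:loss}
\ell_t(g)=g(z_t)-(1-\eps)\,\hat\mu_{j-1}(g).
\end{equation}

These losses involve only what the principal observes. They lower payments on behavior that is more frequent than the discounted target $(1-\eps)\hat\mu_{j-1}$, and raise them on behavior that is less frequent.

If $y_h$ is a known function of $(s_h,a_h)$, our contracts are ordinary state--action transfers. Otherwise the dependence on $y_h$ cannot be dropped. With $c=0$ and payments for actions only, the agent need not reveal anything about $y$, and the principal faces a bandit problem with arbitrarily many arms.

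\subsection{Main Result}

The following theorem is proved in the Appendix.

\begin{theorem}[Dimension-Free Coase Theorem]\label{thm:main}
Let Assumption~\ref{ass} hold, let the agent be $R$-rational, and suppose that
\[
M:=R+\Rad_T(\cF)+\sqrt T\le T .
\]
For every $\eps\in[M/T,1]$, the algorithm with $N_0=\lceil M/\eps\rceil$ satisfies
\[
\E\Rsw\le69\,\eps T\log_2\log_2(4T),\qquad \E\Rent\le33\,\frac M\eps\log_2(4T).
\]
In particular, $\eps=\sqrt{M/T}$ gives
\[
\max\{\E\Rsw,\ \E R_p\}\le102\sqrt{MT}\,\log_2(4T).
\]
\end{theorem}

Three special cases show the range of the result. Logarithmic factors in $T$ are omitted.
\begin{itemize}
\item If the minimal transfer function is one of $N$ candidates, both regrets are at most of order $\sqrt{RT}+(\log(2N))^{1/4}T^{3/4}$, whatever the MDP.
\item In a fully observed MDP with $S$ states and $K$ actions, take all functions into $[0,1]$. Then $\Rad_T\le\sqrt{HSKT}$, and the bound is $\sqrt{RT}+(HSK)^{1/4}T^{3/4}$ without ergodicity.
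\item Suppose $Q_h=\langle\theta_h,\varphi_h\rangle$ in a fully observed MDP, with known features in $\mathbb R^d$, $\|\theta_h\|\le1$ and $\|\varphi_h\|\le1/2$. Covering the parameters gives $\Rad_T=O(\sqrt{dHT\log(3T)})$, and the bound is $\sqrt{RT}+(dH)^{1/4}T^{3/4}$.
\end{itemize}
In the last setting, even planning with a simulator can require exponentially many queries \citep{weisz}. There is no conflict, because the difficulty of control enters through $R$. Whatever prior knowledge allows the agent to achieve low regret, the principal benefits from it without possessing it.

The proof has two immediate extensions. If the agent plays and competes within a restricted set of policies, the theorem holds with $W^\star$ and $\Pi^\star$ maximized over that set. If Assumption~\ref{ass} holds only up to a uniform error $\chi$, we can run the proof with $f^\star$ in place of $c$. This replaces $R$ by $R+2\chi T$ and adds at most $2\chi T$ to each bound.

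\section{Learnability as the Limit of Coasean Bargaining}

Theorem~\ref{thm:main} bounds the loss per episode by the square root of the two players' average learning errors. We now show that the square root is necessary for both errors, and then identify the classes for which the loss can vanish.

\subsection{Shattering Preliminaries}

Points $x_1,\dots,x_d$ are \emph{$\gamma$-shattered} by $\cF$ if there are levels $b_i$ such that, for every $\sigma\in\{\pm1\}^d$, some $f\in\cF$ satisfies $\sigma_i(f(x_i)-b_i)\ge\gamma$ for all $i$. The supremum of such $d$ is $\fat_\gamma(\cF)$. Finiteness of $\fat_\gamma(\cF)$ at every scale $\gamma>0$ is the classical criterion for distribution-free statistical learnability \citep{alon}.

For the lower bounds and the characterization, we assume that $\cX$ contains a \emph{status quo} record $\bot$ at which every $f\in\cF$ vanishes. Let $\cV_T(\cF,R)$ be the infimum over principal's algorithms of the supremum of $\E R_p$ over MDPs satisfying Assumption~\ref{ass} and $R$-rational agents.

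\subsection{The Cost of Learning}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $0\le R\le T$.
\begin{enumerate}
\item[(a)] If $f(x)\ge1/2$ for some $f\in\cF$ and $x\in\cX$, then $\cV_T(\cF,R)\ge\frac14\sqrt{RT}$.
\item[(b)] For every $\gamma>0$, $\ \cV_T(\cF,R)\ge\frac1{48}\sqrt\gamma\,\min\{\fat_\gamma(\cF),T\}$.
\end{enumerate}
Both bounds hold with $H=1$ and two actions, even if the principal observes states and actions and can pay any nonnegative function of state, action and reward. In (b) the agent best-responds exactly.
\end{theorem}

\begin{proof}
In each state the agent can \emph{stay}, with record $\bot$ and reward $1/2$, or \emph{work}, with reward $1/2$ minus a nonnegative cost. The minimal transfer for working is that cost.

(a) This is an elementary mimicry argument; compare \citet{lin} for a square-root loss in known games. Assume $R>0$, and put $\eta=\frac12\sqrt{R/T}$ and $n=\lfloor R/\eta\rfloor$. There is one state. Staying gives $y=0$, while working gives $y=1$ and record $x$. The cost is either $\eta$ or $0$, and both are realized by multiples of $f$.

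With cost $\eta$, the agent works exactly when working pays at least $\eta$ more than staying. With cost $0$, it follows the same rule until the rule calls for an $(n+1)$-st stay, and from then on it best-responds. Its regret never exceeds $n\eta\le R$.

In both instances each episode contributes nonnegatively to $R_p$. Suppose the agent with cost $\eta$ stays more than $n$ times with probability at least $1/2$. Then $\E R_p\ge\frac12(n+1)(1-\eta)\ge\frac12\sqrt{RT}$ in that instance. Otherwise, couple the two runs. With probability at least $1/2$ the agent with cost $0$ never switches, and the principal loses at least $\eta$ in every episode. Then $\E R_p\ge\eta T/2=\frac14\sqrt{RT}$.

(b) Let $d=\min\{\fat_\gamma(\cF),T\}\ge1$, and take shattered points $x_i$ with levels $b_i$. The convex hull of the $2^d$ shattering vectors contains $\prod_i[b_i-\gamma,b_i+\gamma]$. Indeed, in every direction $v$ one of these vectors has $\langle v,f-b\rangle\ge\gamma\|v\|_1$, so no point of the cube can be separated from the hull. Halving, we see that $\cF$ realizes every vector in a cube $\prod_i[\beta_i,\beta_i+\gamma]\subseteq[0,1/2]^d$.

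The initial state is uniform on $\{1,\dots,d\}$, and working in state $i$ has record $x_i$. The reward $y$ is Bernoulli, with mean $1/4$ after staying. Put $\delta=\sqrt\gamma/8$, and give each state an independent, uniformly random type:
\begin{center}
\begin{tabular}{cccc}
\toprule
Type & Cost of work & Mean of $y$ after work & Welfare gain from work\\
\midrule
1 & $\beta_i+\gamma$ & $v_1=\frac14+\beta_i+\gamma+\delta$ & $\delta$\\
2 & $\beta_i$ & $v_2=\frac14+\beta_i-\delta$ & $-\delta$\\
3 & $\beta_i+\gamma$ & $v_3=\frac12+\beta_i+\gamma$ & $\frac14$\\
\bottomrule
\end{tabular}
\end{center}
The agent best-responds, staying in case of a tie. The principal's regret in a state is the welfare loss plus the rent, and both are nonnegative.

Fix a contract and a state. We claim that one of the three types causes regret at least $\delta$. This is clear if type 1 stays or type 2 works. Otherwise, let $u\ge0$ be the expected payment for staying, and let $p(v)$ be the expected payment for working when $y$ has mean $v$. The function $p$ is affine, and
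\[
p(v_1)-\beta_i-\gamma\ \ge\ u\ \ge\ p(v_2)-\beta_i .
\]
Its slope is therefore at least $\gamma/(\gamma+2\delta)\ge\sqrt\gamma$, because $\gamma\le1/2$. By working, type 3 obtains a rent of at least
\[
u+\sqrt\gamma\,(v_3-v_1)\ge\sqrt\gamma\,(\tfrac14-\delta)\ge\delta .
\]
This proves the claim.

At the first visit to a state, its type is independent of the posted contract. That visit thus costs at least $\delta/3$ in expectation. The expected number of visited states is $d(1-(1-1/d)^T)\ge d/2$. Some assignment of types therefore has $\E R_p\ge d\delta/6$.
\end{proof}

The source of the square root in (b) is limited liability. To overcome an error $\gamma$ in costs, the principal must give the agent a share of order $\sqrt\gamma$ in her reward, and she cannot recover this share where the reward is high.

\begin{corollary}[Minimax Rates]\label{cor:rates}
For all $0\le R\le T$, the following hold up to a factor $O(\log(4T))$.
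\begin{enumerate}
\item[(a)] Let $\cX$ be the nonnegative part of the unit ball of $\ell_2$, and let $\cF=\{\langle\theta,\cdot\rangle:\theta\in\cX\}$ be the corresponding kernel class. Then $\cV_T(\cF,R)\asymp\sqrt{RT}+T^{3/4}$.
\item[(b)] Let $\cF$ consist of the $1$-Lipschitz functions $[0,1]^p\to[0,1]$, for fixed $p\ge3$, with $\bot$ adjoined. Then $\cV_T(\cF,R)\asymp\sqrt{RT}+T^{1-1/(2p)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), $\Rad_T\le\sup_{\mathbf x}\E\|\sum_t\sigma_t\mathbf x_t\|\le\sqrt T$, and $T$ basis vectors are shattered with $\gamma=1/(2\sqrt T)$. In (b), the sup-norm metric entropy at scale $\gamma$ is $O(\gamma^{-p})$, so the entropy integral bound of \citet{rstlln} gives $\Rad_T=O(T^{1-1/p})$. A set of $T$ grid points is shattered with $\gamma\asymp T^{-1/p}$. Now apply Theorems~\ref{thm:main} and~\ref{thm:lower}. If $M>T$, posting $y$ forever gives the required bound $R_p\le T$.
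\end{proof}

\subsection{When the Coase Theorem Holds}

Let $\cV_T^{K,H}$ be the minimax regret over MDPs with at most $K$ actions and horizon at most $H$. The number of states remains unrestricted. In this regime the gap between sequential and statistical complexity does not affect whether sublinear regret is possible.

\begin{theorem}[Characterization]\label{thm:iff}
Fix $K\ge2$ and $H\ge1$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\fat_\gamma(\cF)<\infty$ for every $\gamma>0$.
\item[(ii)] $\cV_T^{K,H}(\cF,R_T)=o(T)$ for every nonnegative sequence $R_T=o(T)$.
\item[(iii)] $\cV_T^{K,H}(\cF,0)=o(T)$.
\end{enumerate}
\end{theorem}

Clearly (ii) implies (iii), and (iii) implies (i) by Theorem~\ref{thm:lower}(b). The remaining implication is proved in the Appendix. Thus the principal can approach her first-best profit exactly when she could learn the agent's costs from labeled independent examples, although she never receives any.

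\subsection{Hidden Actions}

When records conceal the agent's effort, Assumption~\ref{ass} can fail and some rent may be unavoidable. For a contract $g$, define its rent and the agent's loss from playing $\pi$ by
\[
u(g)=\max_\pi q^\pi(g-c),\qquad \Delta_g(\pi)=u(g)-q^\pi(g-c).
\]
Note that $\Delta_y(\pi)=W^\star-W^\pi$. Call $g$ \emph{$\Gamma$-aligned} if $\Delta_g\le\Gamma\Delta_y$. Efficient policies are then best responses to $g$, and they give the principal $\Pi^\star-u(g)$.

\begin{proposition}[Competing with Aligned Contracts]\label{prop:hidden}
Drop Assumption~\ref{ass}, and suppose that $\E[R_a(n)^+]\le C\sqrt n$ for $n\le T$. Put $D=1+2\Rad_T(\cF)/\sqrt T$. Run the algorithm with $\eps=T^{-1/5}$, $N_0=\lceil T^{4/5}\rceil$ and a single epoch ending at $T$. Then $\E\Rsw=O((C+D)T^{4/5})$. Moreover, for every $\Gamma\ge0$ and every $\Gamma$-aligned $g\in\cG$, the principal's expected profit is at least
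\[
T\bigl(\Pi^\star-u(g)\bigr)-O\bigl((C+C\Gamma+D)\,T^{4/5}\bigr).
\]
\end{proposition}

The proof is in the Appendix. Consider the classical model with $m$ outcomes and costs, rewards and payments in $[0,1]$. It is the case $H=2$ in which only the outcome is recorded, and $D\le1+2\sqrt m$. If the efficient action is unique with welfare gap $\eta$, every such contract implementing it is $(2/\eta)$-aligned. The principal competes with the cheapest one at rate $O((\sqrt m+C+C/\eta)T^{4/5})$, for any number of actions. This benchmark is weaker than the most profitable contract, for which the minimax exponent tends to one as $m$ grows \citep{zhu,ai}.

\section{Illustration}

A small pollution example shows the role of the discount. The discussion is informal and is not used in the proofs. A firm can pollute for free or abate at an unknown cost $c<1$, and abatement is worth $1$ to the principal. Suppose the firm abates throughout Phase~1. In the next epoch, the loss of a subsidy $p$ is
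\[
\ell_t(p)=p\,\bigl(\mathbf 1\{\text{the firm abates}\}-(1-\eps)\bigr).
\]
With $\eps=0$, this loss vanishes as long as the firm abates. Imitation is perfect, and the subsidy can remain at $1$ forever.

With $\eps>0$, gradient descent lowers the subsidy slightly after each abatement and raises it sharply after each refusal. The two forces balance when the firm refuses an $\eps$ fraction of the time. If this happens at a subsidy $c+\delta$, the refusals cost the firm about $\eps\delta T$, which rationality limits to $R$. The principal then overpays by at most about $R/\eps$ and loses about $\eps T$ to pollution. These are the two terms of Theorem~\ref{thm:main}. In a large MDP, the same loss \eqref{eq:loss} has this effect without anyone specifying what counts as a refusal.

\section{Conclusion}

A principal can obtain nearly efficient behavior at nearly its true cost without learning the environment. It is enough that the agent has low regret and that its minimal transfers lie in a learnable class. For kernel and Lipschitz classes, the resulting rates are optimal up to a logarithm.

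Several questions remain. The mechanism uses $T$ and a bound on $R$, and it is computationally efficient only when online linear optimization over $\cG$ is. For finite-dimensional classes and $R\ll\sqrt T$, our upper and lower bounds do not match. We also do not know whether statistical learnability suffices uniformly over all $K$ and $H$. Finally, with several interacting agents, selling the firm no longer aligns everyone with welfare, so a different first phase would be needed.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

We use two known results.

\begin{lemma}[\citealp{rstonline,rstlln}]\label{lem:rst}
Let $\cH$ be a compact convex subset of a finite-dimensional space of continuous functions on a compact metric space.
\begin{enumerate}
\item[(a)] There is a rule choosing $h_t\in\cH$ from $z_1,\dots,z_{t-1}$ such that, for every sequence,
\[
\sum_{t\le n}h_t(z_t)-\min_{h\in\cH}\sum_{t\le n}h(z_t)\le2\Rad_n(\cH)+1 .
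\]
\item[(b)] If $z_t$ has conditional law $q_t$ given the past, then for either sign,
\[
\E\sup_{h\in\cH}\ \pm\sum_{t\le n}\bigl(h(z_t)-q_t(h)\bigr)\le2\Rad_n(\cH).
\]
\end{enumerate}
\end{lemma}

Part (a) is their bound on the value of the online game. Convexity allows a randomized choice to be replaced by its mean. In epoch $j$, the algorithm applies it to $\cH_j=\{g-(1-\eps)\hat\mu_{j-1}(g):g\in\cG\}$.

Let $I_j$ be the set of episodes in epoch $j$, and let $n_j=|I_j|$. For $0\le j\le J$, define
\[
\mu_j=\frac1{N_j}\sum_{t\le N_j}q_t,\qquad U_j=\sum_{t\le N_j}(\tau_t-c),\qquad P_j=\sum_{t\le N_j}q_t(\tau_t-c),\qquad\rho_j=R_a(N_j)^+ .
\]
Here $\mu_j$ is the agent's average behavior, $U_j$ is its cumulative utility as a function of the trajectory, and $P_j$ is its rent so far. The potential is
\[
\Psi_j=P_j-(1-\eps)\,\mu_j(U_j).
\]
The contract is constant in Phase~1, so $\mu_0(U_0)=P_0$ and $\Psi_0=\eps P_0\le\eps N_0$. For $j\ge1$, the principal's learning error is
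\[
e_j=\Bigl[\ \sup_{g\in\cG}\sum_{t\in I_j}\bigl(q_t-(1-\eps)\mu_{j-1}\bigr)(\tau_t-g)\Bigr]^+ ,
\]
and we put $B_j=\Psi_{j-1}^++e_j+\rho_j$.

Steps 1--3 hold on every sample path, for any epoch schedule and any Phase~2 contracts in $\cG$. Among them, only Step 2 uses realizability.

\paragraph{Step 1: One Inequality for Each Player.}
Fix $j\ge1$, and put
\[
m_j=\mu_{j-1}(U_j),\qquad\Lambda_j=P_j-(1-\eps)m_j .
\]
Since $\mu_{j-1}$ is an average of laws of policies, $m_j\le\max_\pi q^\pi(U_j)\le P_j+\rho_j$. Hence
\begin{equation}\label{eq:agent}
\Lambda_j\ge\eps P_j-\rho_j\qquad\text{and}\qquad\Lambda_j\ge\eps m_j-\rho_j .
\end{equation}
Define the signed measure
\begin{equation}\label{eq:signed}
\lambda_j=\sum_{t\in I_j}\bigl(q_t-(1-\eps)\mu_{j-1}\bigr)=N_j(\mu_j-\mu_{j-1})+\eps n_j\mu_{j-1}.
\end{equation}
By the definitions, $\Lambda_j-\Psi_{j-1}=\sum_{t\in I_j}(q_t-(1-\eps)\mu_{j-1})(\tau_t-c)$. Writing $\tau_t-c=(\tau_t-g)+(g-c)$ gives
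\begin{equation}\label{eq:principal}
\Lambda_j\le\Psi_{j-1}+e_j+\lambda_j(g-c)\qquad\text{for all }g\in\cG .
\end{equation}
This holds simultaneously for all $g$, so $g$ may depend on the sample path. We use three choices.

\paragraph{Step 2: Rent and Negative Regret.}
First take $g=c$ in \eqref{eq:principal}. Together with \eqref{eq:agent}, this gives
\begin{equation}\label{eq:rent}
\eps P_j\le B_j\qquad\text{and}\qquad\eps m_j\le B_j .
\end{equation}
Next take
\[
g=\eps c+\frac{1-\eps}{N_j}\sum_{t\le N_j}\tau_t ,
\]
which lies in $\cG$ by convexity. Then $g-c=(1-\eps)U_j/N_j$, and \eqref{eq:signed} yields
\[
\lambda_j(g-c)=(1-\eps)\bigl(\mu_j(U_j)-m_j\bigr)+(1-\eps)\frac{n_j}{N_j}\,\eps m_j .
\]
The first term equals $\Lambda_j-\Psi_j$. The second is at most $B_j$, by \eqref{eq:rent} and $B_j\ge0$. After substitution in \eqref{eq:principal}, $\Lambda_j$ cancels and we obtain
\begin{equation}\label{eq:double}
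\Psi_j\le\Psi_{j-1}+e_j+B_j\le2B_j .
\end{equation}

\paragraph{Step 3: Preservation of Welfare.}
Let $w_j=\mu_j(y-c)\le1$, so that $\Rsw=T(\Pi^\star-w_J)$. In Phase~1 the agent's regret is the welfare regret, so $\Pi^\star-w_0=\rho_0/N_0$. Now take $g=y$ in \eqref{eq:principal}. Using \eqref{eq:agent}, \eqref{eq:signed} and $m_j\ge-N_j$, we get
\[
N_j(w_j-w_{j-1})+\eps n_jw_{j-1}=\lambda_j(y-c)\ge\eps m_j-B_j\ge-\eps N_j-B_j .
\]
Thus $w_{j-1}-w_j\le2\eps+B_j/N_j$. Summing over epochs,
\begin{equation}\label{eq:welfare}
\frac{\Rsw}T\le\frac{\rho_0}{N_0}+\sum_{j=1}^J\Bigl(2\eps+\frac{B_j}{N_j}\Bigr).
\end{equation}

\paragraph{Step 4: The Principal's Learning Error.}
Put $D=1+2\Rad_T(\cF)/\sqrt T$. We first show that $\Rad_n(\cG)\le D\sqrt n$ for $n\le T$, where $\cG$ is viewed as a class of functions of trajectories.

Let $k=\lfloor T/n\rfloor\ge T/(2n)$. Given $\mathbf x$ of depth $n$, repeat each node $k$ times and then branch on the sign of the sum of the $k$ new signs, breaking ties with the first of them. The branching signs are independent, uniform, and independent of the absolute values of the sums. Each absolute value has mean at least $\sqrt{k/2}$, by Khintchine's inequality. Jensen's inequality then gives
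\[
\Rad_T(\cF)\ge\Rad_{nk}(\cF)\ge\sqrt{k/2}\,\Rad_n(\cF)\ge\tfrac12\sqrt{T/n}\,\Rad_n(\cF).
\]
Averaging over the $H$ steps does not increase $\Rad_n$, since the supremum of an average is at most the average of the suprema. Adding the function $y$ to a class that contains $0$ adds at most $\sqrt n$, and taking the closed convex hull adds nothing. Hence $\Rad_n(\cG)\le D\sqrt n$. Each member of $\cH_j$ is a member of $\cG$ minus a constant in $[0,1]$, so also $\Rad_n(\cH_j)\le D\sqrt n+\sqrt n\le2D\sqrt n$.

Replacing $q_t$ by the observed trajectory and $\mu_{j-1}$ by $\hat\mu_{j-1}$ gives
\begin{align}
e_j\le{}&\Bigl[\sup_{g\in\cG}\sum_{t\in I_j}\bigl(\ell_t(\tau_t)-\ell_t(g)\bigr)\Bigr]^++\Bigl|\sum_{t\in I_j}\bigl(q_t(\tau_t)-\tau_t(z_t)\bigr)\Bigr|\notag\\
&+\sup_{g\in\cG}\sum_{t\in I_j}\bigl(g(z_t)-q_t(g)\bigr)+n_j\sup_{g,g'\in\cG}(\hat\mu_{j-1}-\mu_{j-1})(g-g').\label{eq:split}
\end{align}
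The first term is at most $5D\sqrt{n_j}$ by Lemma~\ref{lem:rst}(a). The second is the absolute value of a martingale with increments in $[-1,1]$, so its mean is at most $\sqrt{n_j}$. By Lemma~\ref{lem:rst}(b), the last two terms have means at most $2D\sqrt{n_j}$ and $4Dn_j/\sqrt{N_{j-1}}$. For any schedule, therefore,
\begin{equation}\label{eq:error}
\E e_j\le8D\sqrt T+\frac{4Dn_j}{\sqrt{N_{j-1}}} .
\end{equation}

\paragraph{Step 5: Summing over Epochs.}
If $J=0$, then $\E\Rsw\le R\le\eps T$ and $\Rent\le N_0\le2M/\eps$, as required. Assume $J\ge1$.

The schedule \eqref{eq:grid} has $n_j\le2\sqrt{TN_{j-1}}$, so $\E[e_j+\rho_j]\le16D\sqrt T+R\le32M$. Since $\Psi_0\le\eps N_0\le2M$, we have $\E B_1\le34M$. By \eqref{eq:double}, $\E B_{j+1}\le2\E B_j+32M$. Induction gives
\[
\E B_j\le(66\cdot2^{j-1}-32)M\le33\cdot2^jM .
\]
For $1\le j<J$, the schedule satisfies $N_j\ge2N_{j-1}$ and $\log_2(4T/N_j)\le\frac12\log_2(4T/N_{j-1})$. The first fact gives $N_j\ge2^{j-1}N_0$ for $1\le j\le J$. The second, with $N_{J-1}<T$, gives $2<2^{-(J-1)}\log_2(4T)$, that is, $2^J<\log_2(4T)$.

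From \eqref{eq:rent},
\[
\E\Rent=\E P_J\le\E B_J/\eps\le33(M/\eps)\log_2(4T).
\]
From \eqref{eq:welfare} and $N_0\ge M/\eps$,
\[
\E\Rsw\le\eps T(1+68J)\le69\,\eps T\log_2\log_2(4T).
\]
Adding these bounds with $\eps=\sqrt{M/T}$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:iff}}

It remains to show that (i) implies (ii). Let $\bar q$ be the law of a trajectory under uniformly random actions, and put $A=K^H$. Every policy satisfies $q^\pi\le A\bar q$. The principal does not know $\bar q$. All limits below are uniform over MDPs and agents.

\paragraph{Step 1: Covers.}
Call a class of $[0,1]$-valued functions \emph{coverable} if, for every $\gamma>0$, there is a finite $\mathcal N(\gamma)$ such that, for every probability measure $\nu$, the class contains a $\gamma$-net in $L^1(\nu)$ of size at most $\mathcal N(\gamma)$.

\citet{mv} bound the $L^2(\nu)$ covering number of $\cF$ at scale $\gamma\in(0,1)$ by $(2/\gamma)^{c_1\fat_{c_2\gamma}(\cF)}$, for every $\nu$ and absolute constants $c_1,c_2>0$. So $\cF$ is coverable. Applying this to the record at a uniformly random step, and discretizing $\alpha$, shows that $\cG$ is coverable.

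If $\cH$ is coverable, so is $\cH'=\{|h-h'|:h,h'\in\cH\}$. For $n$ independent samples from any one law, symmetrization bounds the expected uniform deviation of a coverable class by $2\gamma+2\mathcal N(\gamma)/\sqrt n$, for every $\gamma$. This deviation therefore tends to zero.

\paragraph{Step 2: Uniform Convergence under Adaptive Policies.}
For every coverable $\cH$ and any $n$ consecutive episodes,
\begin{equation}\label{eq:ulln}
\E\sup_{h\in\cH}\Bigl|\frac1n\sum_t\bigl(h(z_t)-q_t(h)\bigr)\Bigr|\longrightarrow0\qquad(n\to\infty).
\end{equation}
To prove this, we use the coupling idea of \citet{hrs}. In episode $t$, draw $k$ fresh samples from $\bar q$ and accept each with probability $A^{-1}dq_t/d\bar q$. Let $z_t$ be the first accepted sample, or a fresh draw from $q_t$ if none is accepted. This preserves the law of the interaction. The $nk$ proposals are independent, and each episode accepts none with probability at most $e^{-k/A}$.

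Fix a $\gamma$-net in $L^1(\bar q)$, and let $\tilde h$ be a nearest net point to $h$. Then $q_t(|h-\tilde h|)\le A\gamma$. Bounding the accepted samples by all the proposals, and applying Step 1 to $\cH'$, gives
\[
\E\sup_h\frac1n\sum_t|h-\tilde h|(z_t)\le k(\gamma+o(1))+e^{-k/A}.
\]
The martingales at the net points contribute at most $\mathcal N(\gamma)/\sqrt n$. So the limit superior in \eqref{eq:ulln} is at most $(A+k)\gamma+e^{-k/A}$. Let $\gamma\to0$, and then $k\to\infty$.

\paragraph{Step 3: An Online Learner Based on Empirical Covers.}
Fix $\eps\in(0,1/2)$. Take $N_0=\lceil\eps T\rceil$ and a single epoch of length $n=T-N_0$. We replace the learner of Lemma~\ref{lem:rst}(a) by one that periodically rebuilds a cover, in the spirit of \citet{block} and \citet{blanchard}.

Fix an integer $L\ge(1+A)/\eps^2$ and put $\gamma=L^{-2}$. Divide the epoch into $L$ blocks of length $b=\lfloor n/L\rfloor$, posting $0$ in the fewer than $L$ remaining episodes. Let $\hat\nu_i$ be the empirical law in block $i$. Let $\nu_i$ be the average of the $q_t$ in that block, with density $p_i\le A$ relative to $\bar q$.

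Before block $i$, choose a $\gamma$-net of $\cG$ for the probability measure $(\hat\mu_0+\hat\nu_1+\dots+\hat\nu_{i-1})/i$. Run exponential weights on this net with the losses \eqref{eq:loss}, and post the weighted average. The regret against the net during the block is at most $\sqrt{2b\log\mathcal N(\gamma)}$.

For $g\in\cG$, let $g_i$ be a nearest point of the $i$-th net, and put $h_i=|g-g_i|$. Then $\hat\mu_0(h_i)+\sum_{l<i}\hat\nu_l(h_i)\le L\gamma$. Define
\[
\xi=\sum_{i\le L}\ \sup_{h\in\cG'}|(\hat\nu_i-\nu_i)(h)| ,
\]
so that $\E\xi\to0$ by \eqref{eq:ulln}. Since $0\le h_i\le1$,
\[
\hat\nu_i(h_i)\le\sum_{l<i}\hat\nu_l(h_i)+\xi+\bar q\Bigl(\bigl(p_i-\textstyle\sum_{l<i}p_l\bigr)^+\Bigr).
\]
Pointwise, $\sum_i(p_i-\sum_{l<i}p_l)^+\le\max_ip_i\le A$, because each summand is at most the increase of the running maximum. Replacing $g$ by $g_i$ in each block therefore increases the total loss by at most
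\[
b\sum_{i\le L}\bigl(\hat\nu_i(h_i)+\hat\mu_0(h_i)\bigr)\le n\bigl(L\gamma+\xi+A/L\bigr)\le n(\eps^2+\xi).
\]
This holds simultaneously for all $g$. The first term of \eqref{eq:split} thus has mean at most $\eps^2T+o(T)$.

\paragraph{Step 4: Principal's Regret.}
The other terms of \eqref{eq:split} have mean $o(T)$, by the martingale bound and \eqref{eq:ulln}. Since $\Psi_0\le\eps N_0$ and $R_T=o(T)$, we get $\E B_1\le2\eps^2T+o(T)$. Inequalities \eqref{eq:rent} and \eqref{eq:welfare}, with $J=1$, give
\[
\limsup_{T\to\infty}\frac{\cV_T^{K,H}(\cF,R_T)}T\le2\eps+2\eps+2\eps^2 .
\]
As $\eps$ is arbitrary and the minimax regret is nonnegative, (ii) follows. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:hidden}}

We may assume $N_0<T$, since otherwise $T$ is bounded by a constant. Inequalities \eqref{eq:agent}, \eqref{eq:principal}, \eqref{eq:welfare} and \eqref{eq:error} do not use realizability. With the stated parameters,
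\[
\E B_1=O\bigl((C+D)T^{3/5}\bigr),\qquad \frac{T\,\E\rho_0}{N_0}\le CT^{3/5}.
\]
The welfare bound follows from \eqref{eq:welfare}.

Let $g\in\cG$ be $\Gamma$-aligned. The average welfare gap in Phase~1 is $\rho_0/N_0$, so $\mu_0(g-c)\ge u(g)-\Gamma\rho_0/N_0$. Also $q_t(g-c)\le u(g)$ for every $t$, and $u(g)\ge0$. Hence
\[
\lambda_1(g-c)\le T\bigl(\eps\,u(g)+\Gamma\rho_0/N_0\bigr).
\]
Combining \eqref{eq:agent} and \eqref{eq:principal},
\[
\Rent=P_1\le T\,u(g)+\frac{B_1+T\Gamma\rho_0/N_0}{\eps}.
\]
The principal's profit is $T\Pi^\star-\Rsw-\Rent$. Taking expectations proves the claim. \hfill$\Box$

\end{document}
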